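# NEWTON'S METHOD ON ESSENTIALLY UNCONSTRAINED DUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether an essentially unconstrained dual can be solved by unconstrained methods when its objective is finite on the boundary of its domain. For separable costs that have positive second derivatives and are *tame* (for instance, built from powers, exponentials and logarithms), Newton's method with exact or Armijo line search converges from every interior point, under the usual rank and interiority conditions. Tameness cannot be dropped. For duals $\varphi(g(y))-\langle b,y\rangle$ with tame $\varphi$, on a bounded, positively curved domain $\{g>0\}$ of dimension at least two, it converges for all $b$ and all starting points if and only if $\sqrt u\,|\varphi'(u)|\to\infty$ as $u\to0$. Armijo steepest descent converges on every closed, essentially smooth convex function that has a minimizer.

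Key Words: Convex Programming, Duality, Newton's Method, Essential Smoothness

## 1. Introduction

For the linearly constrained convex program

$$\text{(P)}\qquad \inf\{f(x): Ax=b\},$$

with $f$ essentially smooth and strictly convex, Ben-Tal, Barzilai and Charnes [2] showed that an orthogonality condition makes the dual *essentially unconstrained*: its solutions are the critical points in the interior of its domain. They regard such a problem as unconstrained for computational purposes. They also point out that two similar primal problems can have duals of different types, one with an open feasible set and one with a closed feasible set.

In the open case the dual objective is a barrier, and standard convergence theory applies. The closed case includes the pipe network problem of [2] and entropy minimization over a polyhedron. There the objective is finite on the boundary, and only its gradient blows up. A sublevel set may then reach the boundary, and it is no longer clear that a descent method finds the solution.

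The convergence theorems known to us exclude this situation. The classical analysis of Newton's method assumes a sublevel set that is closed and lies in the open domain [3, Ch. 9]. Self-concordant functions [10] are barriers. The theory of generalized self-concordance is complete only for orders $\nu\in[2,3]$ [14], whereas the duals above have $3<\nu\le4$. Hessian stability on the sublevel set [8] fails as well. Related boundary hypotheses are made for gradient methods [12], [13] and for Bregman projections [1].

Failures of Newton's method caused by singular Hessians are studied in [5], [7], [9]. Those of Jarre and Toint [7] concern strictly convex $C^2$ functions. Thompson [15] gives an example in which conjugate descent methods converge to a point of infinite gradient. These works do not decide which essentially unconstrained duals are affected.

In this paper we prove the following, for both exact and Armijo line search.

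(i) If $f$ is separable and tame, with positive second derivatives, then Newton's method solves the dual from every interior starting point. The only conditions on the data are full row rank and the two interiority conditions of [2] (Theorem 4.2). Without tameness this fails, even for $C^\infty$ costs (Proposition 4.3).

(ii) For duals $\varphi(g(y))-\langle b,y\rangle$ with tame $\varphi$, on a bounded, positively curved domain of dimension at least two, there is a threshold at square-root steepness. Newton's method converges for all data if and only if $\sqrt u\,|\varphi'(u)|\to\infty$. Otherwise, for large $b$, it converges to a non-optimal point from an open set of starting points (Theorem 5.1). For the von Neumann entropy of a $2\times2$ density matrix this happens for every $b\ne0$.

(iii) Steepest descent converges on all these problems, and so does Newton's method with one extra test in its backtracking (Section 6).

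## 2. Descent Methods for Essentially Unconstrained Problems

The function $f$ is closed, essentially smooth, and strictly convex on $\operatorname{int}\operatorname{dom}f$. The matrix $A$ is $m\times n$ with columns $a^i$. We assume

$$\operatorname{rank}A=m,\qquad \exists\,y:\ A^Ty\in\operatorname{int}\operatorname{dom}f^*,\qquad \exists\,\hat x\in\operatorname{int}\operatorname{dom}f:\ A\hat x=b. \tag{2.1}$$

The last two requirements are the orthogonality and superconsistency conditions of [2]. We write the dual as the minimization of

$$F(y)=f^*(A^Ty)-\langle b,y\rangle .$$

By [2, Theorem 4.4], $F$ is essentially smooth. That is, it is differentiable on the nonempty set $S=\operatorname{int}\operatorname{dom}F$, and $|\nabla F|\to\infty$ at the boundary of $S$. Since $F(y)\ge\langle Ax-b,y\rangle-f(x)$ for all $x$ near $\hat x$, its sublevel sets are bounded. Hence $F$ has a minimizer $y^*\in S$, and $\nabla f^*(A^Ty^*)$ solves (P).

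We study iterations $y_{k+1}=y_k+t_kd_k$ with $y_0\in S$, which stop if $\nabla F(y_k)=0$. *Newton's method* takes $d=-(\nabla^2F)^{-1}\nabla F$, and *steepest descent* takes $d=-\nabla F$. The *exact* step minimizes $F(y+td)$ over $t\ge0$. It ends in $S$, by [11, Lemma 26.2]. The *Armijo* step, with fixed $\sigma,\gamma\in(0,1)$, is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that

$$y+td\in S,\qquad F(y+td)\le F(y)+\sigma t\langle\nabla F(y),d\rangle . \tag{2.2}$$

**Definition 2.1:** A closed, essentially smooth convex function is *regular* if its sublevel sets are bounded, its restriction to its domain is continuous and strictly convex, and it is $C^2$ on $S$ with positive definite Hessian.

**Lemma 2.2:** Let $F$ be regular. For either method and either line search, $y_{k+1}-y_k\to0$. Moreover, either $y_k\to y^*$ or all cluster points lie in $\operatorname{bd}S$.

*Proof.* Let $F_k=F(y_k)\downarrow F_\infty$, and let $m_k$ be the midpoint of $y_k$ and $y_{k+1}$. For exact steps, $F(m_k)\ge F_{k+1}$. For Armijo steps, convexity and (2.2) give $F(m_k)\ge F_k-(F_k-F_{k+1})/(2\sigma)$. So if $(y_k,y_{k+1})\to(y',y'')$ along a subsequence, then
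$$F(y')=F(y'')=F_\infty\le F\big(\tfrac12(y'+y'')\big).$$
Strict convexity gives $y'=y''$.

Suppose a cluster point $\bar y\in S$ has $\nabla F(\bar y)\neq0$. Some $t=\gamma^j$ satisfies (2.2) strictly at $\bar y$, and hence near $\bar y$. Every step from a point near $\bar y$ then lowers $F$ by a fixed amount, which is impossible. So an interior cluster point is $y^*$. In that case $F_\infty=\min F$ and $y_k\to y^*$. □

### Tame profiles

A *profile* is a function $\varphi$, continuous on some $[0,\delta]$ and $C^2$ on $(0,\delta]$, with $\varphi''>0$ and $\varphi'(0+)=-\infty$. For small $u>0$ we put

$$\xi=-\varphi',\qquad \kappa=\varphi'',\qquad r=\xi/\kappa,\qquad q=r/u,\qquad w=\xi^2/\kappa=\kappa r^2 .$$

Thus $r$ is the Newton step of $\varphi$, and $w$ is its squared Newton decrement.

A *Hardy field* is a field of germs of real functions at $0+$ that is closed under differentiation. We take it to contain the constants and the identity. Each member is constant or strictly monotone near $0$, and so has a limit in $[-\infty,\infty]$.

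A family of profiles is *tame* if their derivatives lie in one Hardy field. The germs definable in an o-minimal expansion of the real field form a Hardy field [6]. By Wilkie's theorem [17], this covers functions built from algebraic operations, real powers, $\exp$, $\log$ and functional inverses.

The *index* of a positive member $h$ is $\rho=\lim uh'(u)/h(u)$. If $\rho$ is finite, then $h(cu)/h(u)\to c^\rho$ locally uniformly in $c>0$. If $\rho>0$, then $h=O(u^\eta)$ for some $\eta>0$. If $\rho<0$, then $h\to\infty$.

**Lemma 2.3:** For tame profiles the following hold as $u\to0$.

(a) There is $\alpha\in[0,1]$ such that $q\to1/\alpha\in[1,\infty]$, and $\xi,\kappa,q,w$ have indices $-\alpha,\ -1-\alpha,\ 0,\ 1-\alpha$.

(b) $w$ is increasing near $0$, and $w\to0$, $r\to0$.

(c) $\lim\kappa_1/\kappa_2=\lim\xi_1/\xi_2=\lim w_1/w_2$ in $[0,\infty]$. If this limit is finite and positive, then $q_1/q_2\to1$.

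*Proof.* Let $\alpha$ be the limit of $1/q=-u\xi'/\xi$. Since $u\xi(u)\le\varphi(0)-\varphi(u)\to0$, we have $\alpha\le1$. If $1/q$ had positive index, $\log\xi$ would be bounded. If it had negative index, it would tend to $\infty$. So its index is $0$, and (a) follows from $\kappa=\xi/(uq)$ and $w=u\xi q$.

If $\alpha<1$, then $w$ has positive index. If $\alpha=1$, then $w\sim u\xi$. In both cases $w\to0$. Since $w$ is positive and monotone, and $r=w/\xi$, this gives (b).

For (c), apply l'Hôpital's rule to $\xi_1/\xi_2$ and to $(1/\xi_2)/(1/\xi_1)$, using $\xi'=-\kappa$ and $(1/\xi)'=1/w$. □

## 3. Examples of Duals That Are Finite on the Boundary

**Example 1:** Optimal design of a pipe network [2, (3.4)]. Here $f(x)=\sum c_ix_i^{-\omega_i}$ for $x>0$, with $c_i,\omega_i>0$. For suitable $C_i>0$,

$$F(y)=-\sum C_i\big(-\langle a^i,y\rangle\big)^{p_i}-\langle b,y\rangle,\qquad p_i=\frac{\omega_i}{1+\omega_i},\qquad A^Ty\le0 .$$

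**Example 2:** Exponential costs. For $f(x)=\sum(e^{x_i-1}-c_ix_i)$ the dual is entropy minimization over a polyhedron:

$$F(y)=\sum u_i\log u_i-\langle b,y\rangle,\qquad u_i=\langle a^i,y\rangle+c_i\ge0 .$$

**Example 3:** Let $f(x)=\sqrt{1+|x|^2}$ and $m\ge2$. Newton's method is invariant under linear changes of variables, so we may replace $y$ by $(AA^T)^{1/2}y$ and $b$ by $(AA^T)^{-1/2}b$. Then $|b|$ is the norm of the primal solution, and

$$F(y)=-s-\langle b,y\rangle,\qquad s=\sqrt{1-|y|^2}.$$

For $m=1$ and $b=0$ this is the introductory example (2.3) of [2].

The effect of an exact Newton step on $s$ has a closed form. Put $h=-F(y)$, $\mu=1-hs$ and $D=1+|b|^2-h^2$. Since $(\nabla^2F)^{-1}=s(I-yy^T)$, the Newton direction is $se$ with $e=b-hy$. Direct computation gives

$$\langle y,e\rangle=-s\mu,\qquad |e|^2=D-\mu^2,\qquad \langle b,e\rangle=D-\mu .$$

The chord of the unit ball through $y$ in direction $e$ has half-length $\ell=s\sqrt D/|e|$. On this chord $F$ is least at a point $y_+$ with $s_+=\ell/\sqrt{1+\langle b,e\rangle^2/|e|^2}$. Hence $s_+^2=s^2/(1+D-2\mu)$, and so

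$$\frac1{s_+^2}=1+\frac{|b|^2-\langle b,y\rangle^2}{s^2},\qquad |y_+-y|\le2\ell\le2\sqrt{1+|b|^2}\;s_+ . \tag{3.1}$$

Thus a step moves *toward* the boundary whenever $|b|^2-\langle b,y\rangle^2>1$.

**Example 4:** Let $f(x)=\log(2\cosh|x|)$ on $R^3$ and $A=I$. Then $f^*(y)=\operatorname{tr}(Y\log Y)$, where $Y$ is the $2\times2$ density matrix with Bloch vector $y$ and eigenvalues $(1\pm|y|)/2$. We have $f^*(y)=\varphi(1-|y|^2)$, where

$$\varphi(u)=-\log2+\sum_{j\ge1}\frac{(1-u)^j}{2j(2j-1)},\qquad \xi(u)=\frac{\operatorname{artanh}\sqrt{1-u}}{2\sqrt{1-u}}\sim\frac14\log\frac1u .$$

## 4. Separable Duals

Near a corner of a polyhedral domain, a Newton step may move toward some of the facets that meet there. We show that it always moves away from the facet with the largest decrement $w_i$. The proof sorts the constraints by order of magnitude, an idea familiar from layered least squares [16].

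**Proposition 4.1:** Let $u_i(y)=\langle a_i,y-\bar y\rangle$ for $i$ in a finite nonempty set $I$. Suppose that near $\bar y$, on the set where all $u_i>0$,

$$F(y)=\sum_{i\in I}\varphi_i(u_i(y))+G(y),\qquad \nabla^2F\succeq\mu I\quad(\mu>0).$$

Here the $\varphi_i$ form a tame family, and $G$ is convex and $C^2$ in a neighborhood of $\bar y$. Put $W(y)=\max_iw_i(u_i(y))$. If $y$ is close enough to $\bar y$, the Newton direction $d$ satisfies $\langle a_j,d\rangle>0$ for every $j$ that attains this maximum.

*Proof.* Quantities with subscript $i$ are evaluated at $u_i(y)$ unless they are called germs. All limits are taken as $y\to\bar y$. On $R^I$ use the norm $\|z\|^2=\sum\kappa_iz_i^2$. Put $\Delta_i=\langle a_i,d\rangle$, and let $L$ be the subspace of all vectors $(\langle a_i,v\rangle)_{i\in I}$ with $v\in R^m$.

*Step 1: $\|\Delta-r\|\le\operatorname{dist}(r,L)+o(\sqrt W)$.* With $H=\nabla^2F$,

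$$\langle d,Hd\rangle=\sum\kappa_ir_i\Delta_i-\langle\nabla G,d\rangle\le\big(\|r\|+|\nabla G|/\sqrt\mu\big)\langle d,Hd\rangle^{1/2}.$$

Since $\|r\|^2=\sum w_i\to0$, the direction $d$ is bounded. The Newton equation reads

$$\sum\kappa_i(\Delta_i-r_i)a_i=-\nabla G-\nabla^2G\,d .$$

Its right side is bounded and lies in the span of the $a_i$, so it equals $\sum e_ia_i$ with bounded $e_i$. Hence $\Delta$ is the orthogonal projection of $(r_i+e_i/\kappa_i)$ onto $L$. Finally,
$$\|(e_i/\kappa_i)\|^2=\sum e_i^2w_i/\xi_i^2=o(W).$$

*Step 2: comparison of the profiles.* We shall prove that $\operatorname{dist}(r,L)=o(\sqrt W)$. It suffices to do so along sequences on which all ratios $u_i/u_j$ and $w_i/W$ have limits in $[0,\infty]$. Write $i\sim j$ if $u_i/u_j$ has a finite positive limit. Call $j$ *heavy* if $\lim w_j/W>0$.

Let $j$ be heavy, and let $u_i\ge cu_j$ for some $c>0$. Then the germ $\kappa_i/\kappa_j$ has a finite limit. Indeed, otherwise Lemma 2.3 would give
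$$\frac{w_i(u_i)}{w_j(u_j)}\ge\frac{w_i(cu_j)}{w_j(cu_j)}\cdot\frac{w_j(cu_j)}{w_j(u_j)}\to\infty,$$
although $j$ is heavy. The germ $\kappa_j$ is decreasing and has negative index, so we obtain

$$\kappa_i=o(\kappa_j)\ \text{ if }u_i/u_j\to\infty,\qquad \kappa_i=O(\kappa_j)\ \text{ if }i\sim j. \tag{4.1}$$

We also claim that

$$\sqrt{\kappa_i}\,|q_ju_i-r_i|=o(\sqrt W)\qquad\text{if }i\sim j. \tag{4.2}$$

If the germ $\kappa_i/\kappa_j$ tends to $0$, then $\sqrt{\kappa_i}\,q_ju_i=o(\sqrt{w_j})$. In that case Lemma 2.3(c) also gives $\sqrt{\kappa_i}\,r_i=\sqrt{w_i}=o(\sqrt{w_j})$. If the germ has a positive limit, then $q_j/q_i\to1$ by Lemma 2.3(a) and (c), and the left side of (4.2) equals $\sqrt{w_i}\,|q_j/q_i-1|$. This proves the claim.

*Step 3: a point of $L$ close to $r$.* From each $\sim$-class that contains a heavy index, choose one heavy index. Let $J$ be the set of chosen indices. For $j\in J$, let $P_j$ and $P_j^-$ be the Euclidean projectors onto

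$$\operatorname{span}\{a_i:u_i=O(u_j)\}\qquad\text{and}\qquad\operatorname{span}\{a_i:u_i=o(u_j)\}.$$

Then $P_j(y-\bar y)=O(u_j)$ and $P_j^-(y-\bar y)=o(u_j)$. So $v^j=(P_j-P_j^-)(y-\bar y)$ satisfies

$$\langle a_i,v^j\rangle=\begin{cases}0,&u_i/u_j\to0,\\ u_i+o(u_j),&i\sim j,\\ O(u_j),&u_i/u_j\to\infty.\end{cases}$$

Put $v=\sum_{j\in J}q_jv^j$, and fix $i$. A term with $u_i/u_j\to\infty$ contributes $O(r_j)$ to $\langle a_i,v\rangle$, and $\sqrt{\kappa_i}\,r_j=o(\sqrt W)$ by (4.1).

If the class of $i$ does not meet $J$, there is no other contribution, and $\sqrt{\kappa_i}\,r_i=\sqrt{w_i}=o(\sqrt W)$. If $i\sim j\in J$, the remaining contribution is $q_ju_i+o(r_j)$, to which (4.1) and (4.2) apply. In both cases
$$\sqrt{\kappa_i}\,|\langle a_i,v\rangle-r_i|=o(\sqrt W).$$

Together with Step 1, this shows that $\|\Delta-r\|=o(\sqrt W)$. If $w_j=W$, then $\sqrt W=\sqrt{\kappa_j}\,r_j$, and therefore $\Delta_j=(1+o(1))r_j>0$. □

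Now let $f(x)=\sum f_i(x_i)$. Call an endpoint $e$ of $\operatorname{dom}f_i^*$ *soft* if $e$ and $f_i^*(e)$ are both finite. Its profile is $u\mapsto f_i^*(e\pm u)$, with the sign pointing into the domain. We call $f$ *tame* if these profiles form a tame family. Since $(f_i^*)'=(f_i')^{-1}$, this holds whenever the $f_i'$ are definable in one o-minimal structure. No condition is placed on the other endpoints.

**Theorem 4.2:** Let each $f_i$ be closed, convex and essentially smooth, and $C^2$ with $f_i''>0$ on the interior of its domain. Assume (2.1), and let $f=\sum f_i$ be tame. Then Newton's method, with exact or Armijo line search, converges to $y^*$ from every $y_0\in S$. The points $\nabla f^*(A^Ty_k)$ converge to the solution of (P).

*Proof.* Each $f_i^*$ is continuous and strictly convex on its domain, and $A^T$ is injective. The Hessian of $F$ is $A\operatorname{diag}((f_i^*)'')A^T$. So $F$ is regular.

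Suppose the method fails. By Lemma 2.2, every cluster point $\bar y$ lies in $\operatorname{bd}S$. Also $F(\bar y)<\infty$. Hence the set $I(\bar y)$ of pairs $(i,e)$, with $e$ a soft endpoint and $\langle a^i,\bar y\rangle=e$, is nonempty. Every other term of $F$ is $C^2$ near $\bar y$.

Proposition 4.1 applies at $\bar y$, with $I=I(\bar y)$ and $u_{(i,e)}(y)=\pm(\langle a^i,y\rangle-e)$. The lower bound on the Hessian holds because $\kappa\to\infty$ at soft endpoints.

Choose a cluster point for which $I=I(\bar y)$ is maximal under inclusion. Fix $\delta>0$ such that all $w_\iota$, $\iota\in I$, increase on $(0,\delta]$, and put

$$W_k=\max_{\iota\in I}w_\iota\big(\min\{u_\iota(y_k),\delta\}\big).$$

Then $W_k>0$ and $\liminf W_k=0$. Taking successive record minima, we find a subsequence along which $W_{k+1}<W_k$ and $W_{k+1}\to0$.

Along this subsequence $u_\iota(y_{k+1})\to0$ for all $\iota\in I$. Since $y_{k+1}-y_k\to0$, also $u_\iota(y_k)\to0$. We may assume that $y_k\to\bar y'$. Then $I(\bar y')\supset I$, and maximality gives $I(\bar y')=I$.

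By Proposition 4.1 at $\bar y'$, for large $k$ the step from $y_k$ increases $u_\iota$ for an index $\iota$ that attains $W_k$. Hence $W_{k+1}\ge W_k$, a contradiction. The last assertion follows from the continuity of $\nabla f^*$ on $\operatorname{int}\operatorname{dom}f^*$. □

Smoothness cannot replace tameness. The following construction uses a self-similar orbit, a device also used in [9].

**Proposition 4.3:** For any $\sigma,\gamma\in(0,1)$ there is a problem with $m=3$, $n=5$ and $f_i\in C^\infty(R)$ that satisfies every hypothesis of Theorem 4.2 except tameness, and for which the following holds. For each of the two line searches, some Newton sequence converges to a point of $\operatorname{bd}S$.

*Proof.* Choose $t=\gamma^N$, $N\ge1$, with $1-t/2>\sigma$. Put $\lambda=(1-t)^4$ and $\delta=\lambda/2$. For small $\varepsilon>0$ let

$$a_1=(1,0),\quad a_2=(0,1),\quad a_3=(\delta,1),\quad a_4=(1,\delta),\quad p=(1,\varepsilon),\quad p'=\lambda(\varepsilon,1).$$

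Put $u_i=\langle a_i,p\rangle$, $\Delta_i=\langle a_i,p'-p\rangle$ and $\Gamma=\sum u_i^{-1/2}a_i$. As $\varepsilon\to0$, the coordinate $\Gamma_1$ stays positive and bounded, while $\Gamma_2\to\infty$. So we can fix $\varepsilon$ with the following properties:

- $\Delta_2,\Delta_3>0$, and $\Gamma$ is interior to the cone spanned by $a_2,a_3$;
- $\lambda\varepsilon<1-\gamma$ and $\Gamma_2(1-\lambda\varepsilon)>\Gamma_1(\lambda-\varepsilon)$;
- all $u_i<2$, and no ratio $u_i/u_j$ with $i\ne j$ is an integer power of $\lambda$.

Taking $\kappa_1,\kappa_4>0$ small, we can solve $\sum\kappa_i\Delta_ia_i=t\Gamma$ with $\kappa_2,\kappa_3>0$.

Modify $u^{-1/2}$ near the points $\lambda^ju_i$, $j\in Z$, to get a $C^\infty$ function $\xi$ with

$$\xi'<0,\qquad \xi(\lambda u)=\lambda^{-1/2}\xi(u),\qquad \xi(u_i)=u_i^{-1/2},\qquad \xi'(u_i)=-\kappa_i .$$

Put $\varphi(u)=-\int_0^u\xi$ on $[0,3]$. Extend $\varphi$ smoothly to $[0,\infty)$ with $\varphi''>0$ and $\varphi'(\infty)=\infty$. Then

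$$F(p,z)=\sum_{i=1}^4\varphi(\langle a_i,p\rangle)+\tfrac12z^2$$

is the dual of a problem with $f_1=\dots=f_4=\varphi^*$, $f_5(x)=x^2/2$ and $b=0$, and (2.1) holds.

The map $T(p_1,p_2,z)=(\lambda p_2,\lambda p_1,(1-t)z)$ satisfies $F\circ T=\sqrt\lambda\,F$ wherever all $\langle a_i,p\rangle\in[0,3]$. At $y_0=(p,z_0)$ the Newton direction is $((p'-p)/t,\,-z_0)$, so the step $t$ leads to $Ty_0$. If the line search selects this step, then by invariance $y_k=T^ky_0\to0\in\operatorname{bd}S$.

In the Armijo search, all larger trial steps make the first coordinate negative. The step $t$ lowers $F$ by $t(1-t/2)z_0^2+O(1)$, and (2.2) asks for $\sigma tz_0^2+O(1)$. So it is accepted when $z_0$ is large.

For the exact search, the derivative of $F$ along the direction at $Ty_0$ is
$$t^{-1}\lambda^{-1/2}\big[\Gamma_2(1-\lambda\varepsilon)-\Gamma_1(\lambda-\varepsilon)\big]-(1-t)z_0^2 .$$
It vanishes for a suitable $z_0$. □

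## 5. Duals with Curved Domains

Let $m\ge2$. Let $g$ be a $C^2$ function on $R^m$ with $M=-\nabla^2g$ positive definite, such that $S=\{g>0\}$ is nonempty and bounded. Let $\varphi$ be continuous on $[0,\max g]$ and $C^2$ on $(0,\max g]$, with $\varphi'<0\le\varphi''$. Assume that $\varphi$ is a tame profile near $0$. Then

$$F(y)=\varphi(g(y))-\langle b,y\rangle,\qquad y\in\operatorname{cl}S, \tag{5.1}$$

is regular. It is the dual of (P) with $A=I$ and $f=(\varphi\circ g)^*$. Define

$$\Lambda=\lim_{u\to0}\sqrt u\,\xi(u)\in[0,\infty],\qquad \beta(y)=\max_{0\ne v\perp\nabla g(y)}\frac{\langle b,v\rangle}{\langle v,M(y)v\rangle^{1/2}},\qquad \|b\|_g=\max_{\operatorname{bd}S}\beta .$$

Since $m\ge2$, $\|\cdot\|_g$ is a norm. We say that the method *jams near* $\bar y\in\operatorname{bd}S$ if every starting point in $S$ close enough to $\bar y$ produces a sequence converging to a point of $\operatorname{bd}S$. Such a limit is never optimal.

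**Theorem 5.1:** Apply Newton's method to (5.1).

(a) With exact line search, it converges to $y^*$ from every $y_0\in S$ if $\|b\|_g<\sqrt2\,\Lambda$. It jams near every $\bar y\in\operatorname{bd}S$ with $\beta(\bar y)>\sqrt2\,\Lambda$.

(b) With Armijo line search, it converges to $y^*$ from every $y_0\in S$ if $\|b\|_g<2\Lambda$. There is a finite $C=C(\sigma,\gamma)$ such that it jams near every $\bar y\in\operatorname{bd}S$ with $\beta(\bar y)>C\Lambda$.

In particular, with either search, it converges for all $b$ and all $y_0$ if and only if $\Lambda=\infty$. If $\Lambda=0$, it jams for every $b\neq0$.

*Proof.* If $\Lambda<\infty$, there are two cases in Lemma 2.3. Either $\alpha=\frac12$ and $q\to2$, or $\alpha<\frac12$, $\Lambda=0$ and $u\xi^2q^2$ has positive index. If $\Lambda=\infty$, recall that $\lim q\ge1$. Hence

$$\xi^2r\to2\Lambda^2,\qquad\text{and}\qquad \xi r/\sqrt u\to2\Lambda\ \text{ if }\Lambda<\infty. \tag{5.2}$$

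Near $\operatorname{bd}S$ put $u=g(y)$, $\nu=\nabla g(y)$ and $N=\langle\nu,M^{-1}\nu\rangle$. Write $b=\theta\nu+Mv$ with $v\perp\nu$. Then $\langle b,v\rangle=\langle v,Mv\rangle=\beta^2$. From $\nabla F=-\xi\nu-b$ and $\nabla^2F=\kappa\nu\nu^T+\xi M$ we get

$$d=\frac\Delta NM^{-1}\nu+\frac v\xi,\qquad \Delta=\langle\nu,d\rangle=\frac{(\xi+\theta)N}{\xi+\kappa N}=(1+o(1))\,r \tag{5.3}$$

as $u\to0$. Consequently

$$Q:=\langle d,Md\rangle=\frac{\Delta^2}N+\frac{\beta^2}{\xi^2},\qquad \langle b,d\rangle=\theta\Delta+\frac{\beta^2}\xi . \tag{5.4}$$

*Convergence.* Suppose $y_k\not\to y^*$. By Lemma 2.2, $u_k\to0$ and the steps tend to $0$. Take a subsequence with $u_{k+1}<u_k$ and $y_k\to\bar y$.

The function $u(t)=g(y_k+td_k)$ has $u'(0)=\Delta$, and $-u''=(1+o(1))Q$ uniformly on $[0,t_k]$. So $u_{k+1}<u_k$ implies

$$t_kQ\ge(2-o(1))\Delta,\qquad -u'(t_k)\ge(1-o(1))\Delta .$$

For Armijo steps $t_k\le1$. Since $\Delta\to0$, (5.4) gives $\beta^2\ge(2-o(1))\xi^2r$. By (5.2), $\beta(\bar y)\ge2\Lambda$.

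For exact steps, $-\xi(u_{k+1})u'(t_k)=\langle b,d_k\rangle$, and $\xi(u_{k+1})\ge\xi(u_k)$. Since $\xi\to\infty$, (5.4) gives $\beta^2\ge(1-o(1))\xi^2r$. By (5.2), $\beta(\bar y)\ge\sqrt2\Lambda$. This proves both convergence statements.

*Jamming.* Let $\Lambda<\infty$ and $\bar\beta=\beta(\bar y)>0$, and let $y\to\bar y$. Since $\xi\Delta\sim w\to0$, (5.3) shows that $\xi d\to v(\bar y)$. Rescale the step by $t=\tau\sqrt u\,\xi$, so that the trial point is $y(\tau)=y+\tau\sqrt u\,\xi d$. Taylor's formula and (5.2) give, locally uniformly in $\tau$,

$$g(y(\tau))/u\ \to\ U(\tau)=1+2\Lambda\tau-\tfrac12\bar\beta^2\tau^2 .$$

So the largest feasible $\tau$ tends to the positive root $\tau^*$ of $U$. Since $\varphi(s)-\varphi(0)=-(2\Lambda+o(1))\sqrt s$, we also have, uniformly over feasible $\tau\ge0$,

$$\frac{F(y(\tau))-F(y)}{\sqrt u}=\Psi(\tau)+o(1),\qquad \Psi(\tau)=-2\Lambda\big(\sqrt{\max\{U(\tau),0\}}-1\big)-\bar\beta^2\tau .$$

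The slope of the left side at $\tau=0$ is $-\xi^2\Delta-\xi\langle b,d\rangle$, which tends to $-(2\Lambda^2+\bar\beta^2)$.

Consider the exact search. The function $\Psi$ has a unique minimizer on $[0,\tau^*]$, and at that point $U=2\Lambda^2/\bar\beta^2$. For $\Lambda=0$ this is clear. For $\Lambda>0$, combine the stationarity condition $\Lambda^2U'^2=\bar\beta^4U$ with the identity $U'^2=4\Lambda^2-2\bar\beta^2(U-1)$. Hence the new value $u_+$ satisfies $u_+/u\to2\Lambda^2/\bar\beta^2$, which is less than $1$ when $\bar\beta>\sqrt2\Lambda$.

Consider the Armijo search, and put $\eta=\Lambda/\bar\beta$. The value $\tau=1/\bar\beta$ is feasible, since there $U=\frac12+2\eta$. It satisfies (2.2) for $y$ near $\bar y$ provided that

$$1+2\eta\Big(\sqrt{\tfrac12+2\eta}-1\Big)>\sigma(1+2\eta^2).$$

Choose $C\ge8/\gamma$ so that this holds for all $\eta\in[0,1/C)$, and suppose $\bar\beta>C\Lambda$.

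By convexity, the steps satisfying (2.2) form an interval starting at $0$. The first trial step has $\tau=1/(\sqrt u\,\xi)$, which tends to $1/\Lambda>1/\bar\beta$. So the accepted step has $z=\bar\beta\tau\ge\gamma$. For such $z$,
$$U=1+2\eta z-\tfrac12z^2\le1-\tfrac14\gamma^2 .$$

For either search we have now found $\rho<1$, $K<\infty$ and a neighborhood $V$ of $\bar y$ such that

$$u_+\le\rho u,\qquad |y_+-y|\le K\sqrt u\qquad\text{for }y\in V\cap S .$$

If $y_0$ is close enough to $\bar y$, induction shows that the iterates stay in $V$ and travel at most $K\sqrt{u_0}/(1-\sqrt\rho)$. They converge, and $g$ vanishes at the limit. □

The theorem does not decide the case $\|b\|_g=\sqrt2\Lambda$ in (a), or the range $2\Lambda\le\|b\|_g\le C\Lambda$ in (b).

## 6. Two Methods That Do Not Jam

Steepest descent needs neither separability nor tameness, for the following geometric reason.

**Lemma 6.1:** Let $F$ be closed, convex and essentially smooth. No sequence in $S$ of the form $y_{k+1}=y_k-t_k\nabla F(y_k)$, $t_k\ge0$, converges to a point of $\operatorname{bd}S$.

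*Proof.* Suppose $y_k\to\bar y\in\operatorname{bd}S$. Let $E$ be the compact set of unit vectors $e$ with $\langle e,y-\bar y\rangle\ge0$ for all $y\in S$.

For fixed $y\in S$, the quantity $\langle\nabla F(y_k),y-y_k\rangle\le F(y)-F(y_k)$ is bounded above, while $|\nabla F(y_k)|\to\infty$. So every cluster point of $-\nabla F(y_k)/|\nabla F(y_k)|$ lies in $E$.

Since $S$ is open, $\langle c,y-\bar y\rangle>0$ for all $c\in\operatorname{conv}E$ and $y\in S$. In particular, the point $c$ of least norm in $\operatorname{conv}E$ is nonzero. It satisfies $\langle c,e\rangle\ge|c|^2$ on $E$. Therefore $\langle c,y_k-\bar y\rangle$ is positive and eventually nondecreasing, so it cannot tend to $0$. □

We combine this with the quasi-Fejér argument of [4], which treats functions that are finite everywhere.

**Theorem 6.2:** Let $F$ be closed, convex and essentially smooth, with a minimizer. Then Armijo steepest descent converges to a minimizer from every $y_0\in S$. If $F$ is regular, the same holds with exact line search.

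*Proof.* Let $F_k=F(y_k)\downarrow F_\infty$. For Armijo steps and any $y$ with $F(y)\le F_\infty$, convexity, $t_k\le1$ and (2.2) give

$$|y_{k+1}-y|^2\le|y_k-y|^2+t_k^2|\nabla F(y_k)|^2\le|y_k-y|^2+(F_k-F_{k+1})/\sigma .$$

So $|y_k-y|$ converges. Taking for $y$ first a minimizer and then a cluster point, we see that $y_k$ converges. The limit lies in $S$ by Lemma 6.1. It is a critical point by the second paragraph of the proof of Lemma 2.2.

For exact steps, suppose $F_\infty>\min F$. Then $F\le F_\infty$ on a ball of some radius $\varepsilon>0$ about $y^*$. Hence $\langle\nabla F(y_k),y_k-y^*\rangle\ge\varepsilon|\nabla F(y_k)|$, and the step lengths $\ell_k$ satisfy

$$|y_{k+1}-y^*|^2\le|y_k-y^*|^2-2\varepsilon\ell_k+\ell_k^2 .$$

Since $\ell_k\to0$ by Lemma 2.2, the sum $\sum\ell_k$ is finite. So $y_k$ converges, and its limit lies in $\operatorname{bd}S$ by Lemma 2.2. This contradicts Lemma 6.1. □

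The authors of [2] suggest minimizing the norm of the gradient, which is also a standard merit function [3, §10.3]. Used together with $F$, it repairs Newton's method.

**Proposition 6.3:** Let $F$ be regular. Add to (2.2) the requirement $|\nabla F(y+td)|\le|\nabla F(y)|$. Then Newton's method converges to $y^*$ from every $y_0\in S$.

*Proof.* The iterates stay in the set $\{y\in S:F(y)\le F(y_0),\ |\nabla F(y)|\le|\nabla F(y_0)|\}$. By essential smoothness, this is a compact subset of $S$. The derivative of $|\nabla F|^2$ along the Newton direction is $-2|\nabla F|^2$. So at a noncritical point both tests hold strictly for some $t=\gamma^j$, and the second paragraph of the proof of Lemma 2.2 applies. □

## 7. Examples 1–4 Revisited

**Examples 1 and 2:** The profiles $-C_iu^{p_i}$ and $u\log u$ are tame. Under (2.1), Theorem 4.2 shows that Newton's method converges from every interior point, with either line search. The exponents $p_i$ may differ from one another, and the polyhedron may be degenerate. In particular, exponents $p_i>\frac12$ cause no failure here. On a positively curved domain, the same profiles have $\Lambda=0$ and jam for every $b\ne0$.

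**Example 3:** Here $g=1-|y|^2$ and $\varphi=-\sqrt u$, so $\Lambda=\frac12$ and $\|b\|_g=|b|/\sqrt2$. With exact line search, *Newton's method converges from every starting point if and only if the primal solution has norm at most one.*

Theorem 5.1 leaves only the case $|b|=1$. In terms of $x=y/s$, formula (3.1) then reads
$$|x_+|^2=|x|^2+1-\langle b,x\rangle^2 .$$
The values $h_k=s_k(1+\langle b,x_k\rangle)$ increase. If all $h_k\le0$, then $\langle b,x_k\rangle\le-1$ and $|x_k|$ never increases. Otherwise $h_k\ge\eta>0$ eventually, and $\langle b,x_k\rangle\ge1$ whenever $|x_k|\ge2/\eta$. In both cases $x_k$ is bounded, and Lemma 2.2 gives convergence.

The failure is not confined to starting points near the boundary. Fix a unit vector $\hat b$ and any $y_0\in S$ that is not a multiple of $\hat b$. Let $b=R\hat b$ and $c_k=\langle\hat b,y_k\rangle$.

As $R\to\infty$, (3.1) shows that $y_1$ tends to an endpoint of the chord through $y_0$ with direction $\hat b-c_0y_0$. The line carrying this chord can meet the axis of $\hat b$ only at $\hat b/c_0$, which lies outside the closed ball. Hence there is $\bar c<1$ with $|c_0|\le\bar c$ and $\lim_{R\to\infty}|c_1|<\bar c$.

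Put $\rho=1/(R\sqrt{1-\bar c^2})$. As long as $|c_k|\le\bar c$, (3.1) gives $s_{k+1}\le\rho^{k+1}$, and the steps after the first have total length $O(1/R)$. For large $R$, induction therefore keeps $|c_k|\le\bar c$ for all $k$, and $y_k$ converges to a boundary point. So every starting point off the axis fails once $R$ is large enough.

**Example 4:** The profile is tame and $\Lambda=0$. For every $b\ne0$, with either line search, Newton's method converges from an open set of starting points to a pure state, although the solution is a mixed state. By Example 2, this cannot happen for the classical entropy on a polyhedron.

In all four examples, steepest descent and the method of Proposition 6.3 converge from every interior point.
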